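# Adaptation to Unknown Smoothness is Free in Bandit Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuum-armed, kernel and contextual bandits, not knowing the smoothness of the objective generally costs a polynomial factor in regret. We show that Bandit Optimal Transport escapes this obstruction. One algorithm attains the minimax regret, up to logarithms, on every Hölder class of order $s\in(0,2]$, without any self-similarity or margin condition. The reason is that fixed marginals force a useful feature of the cost to be spread out, so that detecting it is cheaper than learning it. Turning this into a test that plays only feasible plans gives an oracle inequality for arbitrary marginals and discretisations. We also determine the exact trade-off between regret on Hölder costs and regret on a parametric family.

## 1 Introduction

In a stochastic bandit, an agent minimises an unknown function by choosing actions and observing noisy values. When the function is non-parametric, algorithms use its regularity to decide how finely to explore. On $[0,1]$, knowing that it is $s$-Hölder, with $s\le1$, gives regret of order $T^{(s+1)/(2s+1)}$ (Kleinberg, 2004).

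This knowledge is indispensable. Locatelli and Carpentier (2018) proved that no algorithm attains the minimax rate for two values of $s$, and Hadiji (2019) computed the resulting polynomial price. The same obstruction appears in contextual bandits (Gur et al., 2022), kernel bandits (Liu and Singh, 2023) and single-index bandits (Ma and Cai, 2025). In each case a rough function can hide a narrow well in a region that looks bad, and the agent cannot afford to look for it.

Croissant (2025) introduced *Bandit Optimal Transport* (BOT). Here the actions are couplings of two known measures, and the feedback is the noisy total cost of the coupling played. The worst-case analysis of that paper takes the regularity of the cost as an input (its Assumption 5.1). However, a coupling with diffuse marginals cannot put its mass in a single narrow well, so the usual counterexample does not apply. This raises a question:

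> *does an agent whose marginals are fixed need to know how smooth the cost is?*

Up to smoothness of order two, it does not.

### 1.1 Contributions

For marginals in dimensions $d_1,d_2\ge1$, write
$$d:=d_1+d_2,\qquad D:=d+\max(d_1,d_2).$$

**1)** We prove an oracle inequality for arbitrary marginals and bounded measurable costs (Theorem 4.1). Given polylogarithmically many discretisations, nested or not, our algorithm matches the regret bound of the best one, up to logarithms and an additive $T^{2/3}$. The exponent $2/3$ is optimal.

**2)** For marginals with positive Lipschitz densities, the algorithm has regret $\tilde O(T^{(s+D)/(2s+D)})$ on $s$-Hölder costs, simultaneously for all $s\in(0,2]$ (Theorem 5.3). Knowing $s$ would not improve this exponent. The rate for known $s$ follows from familiar combinatorial bandit arguments and serves as our benchmark. The contribution is to attain it without knowing $s$.

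**3)** We find where adaptation stops being free (Theorem 5.4). Suppose the agent also demands regret $\tilde O(T^\beta)$ on a smooth, non-trivial parametric family, with $\beta\in[1/2,2/3]$. Then the best exponent on $s$-Hölder costs is exactly
$$\theta_\beta(s):=\max\Big\{\frac{s+D}{2s+D},\ 1-\frac{\beta s}{s+d}\Big\},\tag{1}$$
and one algorithm attains it for all $s\in(0,2]$. The second term is inactive for all these $s$ if and only if $\beta\ge d/D$.

### 1.2 Organisation

Section 2 presents the setting and related work. Section 3 builds the algorithm, Section 4 gives its oracle inequality, and Section 5 derives the worst-case rates. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 The bandit optimal transport problem

Let $(\mathcal X,\mu)$ and $(\mathcal Y,\nu)$ be known probability spaces, and let $\Pi$ be the set of couplings, or *plans*, of $\mu$ and $\nu$. The unknown cost $c:\mathcal X\times\mathcal Y\to[-1,1]$ is measurable. Write
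$$\langle f|\gamma\rangle:=\int f\,d\gamma,\qquad J(\pi):=\langle c|\pi\rangle,\qquad J^*=\mathrm{Kant}(c):=\inf_{\pi\in\Pi}J(\pi).$$
The horizon $T\ge2$ is known. In round $t$ the agent, who may randomise, plays $\pi_t\in\Pi$ and observes $C_t=J(\pi_t)+\xi_t$. The noise is conditionally $1$-sub-Gaussian. In all lower bounds it is i.i.d. standard Gaussian. The regret is
$$\mathcal R_T(c):=\mathbb E\sum_{t=1}^T\big(J(\pi_t)-J^*\big).$$
We set $L:=1+\log T$. *With high probability* (w.h.p.) means with probability at least $1-T^{-2}$, conditionally on the past.

Croissant (2025) states the rate $\tilde O(T^{(q+4)/(2q+4)})$ for a known coefficient decay exponent $q$. For Hölder costs $q$ is essentially $2s/d$, which gives the exponent $(s+2d)/(2s+2d)$. Ours is smaller, since $D<2d$. We use none of that paper's theorems. Their proofs invoke the bound $d\pi/d(\mu\otimes\nu)\le1$ for entropic plans (its Appendix C.2), which only $\mu\otimes\nu$ satisfies.

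### 2.2 Grids

A *grid* $j$ is a pair of finite partitions of unity, $(\phi_i)_{i\le a}$ on $\mathcal X$ and $(\psi_l)_{l\le b}$ on $\mathcal Y$, made of non-zero, non-negative measurable functions. Its *cells* are the pairs $e=(i,l)$. Set
$$N_j:=ab,\qquad n_j:=a+b.$$
Let $\mu_i:=\phi_i\mu/\mu(\phi_i)$. If $\mu(\phi_i)=0$, take instead a Dirac mass at a point where $\phi_i>0$. Define $\nu_l$ likewise, and put $\eta_e:=\mu_i\otimes\nu_l$.

Consider the Markov operator
$$S_jf(x,y):=\sum_i\phi_i(x)\int f(x',y)\,d\mu_i(x'),$$
its analogue $S'_j$ in the second variable, and $Q_j:=S_jS_j'$. They act on measures by $\langle f|\gamma S_j\rangle=\langle S_jf|\gamma\rangle$. The operator $S_j$ changes only the first marginal, and it preserves $\mu$. Hence all three operators map plans to plans. For indicator functions, $\pi Q_j$ is the block approximation of Carlier et al. (2017).

The *approximation error* of the grid is
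$$\omega_j:=\|c-S_jc\|_\infty+\|c-S_j'c\|_\infty .$$
It satisfies $\|c-Q_jc\|_\infty\le\omega_j\le4$.

A non-negative matrix $P$ with row sums $\mu(\phi_i)$ and column sums $\nu(\psi_l)$ defines a plan $\sum_eP_e\eta_e$. Let $\Pi_j$ be the set of these plans. It contains $\pi Q_j$ for every $\pi\in\Pi$, so
$$J_j^*:=\min_{\Pi_j}J\le J^*+\omega_j.\tag{2}$$

Let $\mathcal V_j\subset\Pi_j$ consist of the plans given by vertices of this matrix polytope. We identify each of them with one such vertex. A vertex is determined by its support, which is a forest. It therefore has fewer than $n_j$ non-zero entries, and $|\mathcal V_j|\le(N_j+1)^{n_j}$.

Since $J$ is exactly linear in $P$, standard methods for finite action sets (Cesa-Bianchi and Lugosi, 2012; Lattimore et al., 2020) give the benchmark regret
$$T\omega_j+\tilde O\big(\sqrt{n_jN_jT}\big).\tag{3}$$
The difficulty is that the errors $\omega_j$ are unknown.

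### 2.3 Model selection in bandits

General model selection methods (Agarwal et al., 2017; Pacchiano et al., 2020) typically turn a base guarantee $R$ into $B+R^2/B$, where $B$ is a tuning parameter. A polynomial loss is unavoidable for general linear and contextual bandits (Zhu and Nowak, 2022; Marinov and Zimmert, 2021). Applied to (3), such a guarantee contains the term $n_jN_jT/B$, and it matches the minimax rate for only one $s$ at a time. We replace this term by $N_jT/B$.

Our starting point is that testing a model can be cheaper than fitting a larger one. Foster et al. (2019) used this idea for linear contextual bandits with well-conditioned covariates, and Ghosh et al. (2017) tested linearity in bandits. Here the test must also preserve both marginals, play only near-optimal plans, and tolerate a hypothesis that is only approximately true.

## 3 Algorithmic Design

The algorithm tries hypotheses of the form $\omega_j\le\varepsilon$, in increasing order of $\varepsilon$. It has three ingredients, whose proofs are in Appendix B.

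**1)** It locates the near-optimal plans of grid $j$.

**2)** It measures the error of grid $j$ on a *part* of a plan, while playing only feasible plans.

**3)** It uses these measurements to test whether another grid $k$ offers a substantially better plan.

Fix a budget $B\in[\sqrt T,T]$. Accuracies range over $\mathbb D:=\{1,\frac12,\frac14,\dots\}\cap[B/T,1]$.

### 3.1 Locating near-optimal plans

The first ingredient is ordinary phased elimination.

**Lemma 3.1.** *Let $N_j\le T$ and $\delta\in\mathbb D$. There is a procedure* Locate$(j,\delta)$ *that lasts $O(Ln_jN_j/\delta^2)$ rounds and returns a plan $\hat\pi$, a number $\hat v$ and a set $\mathcal K\subset\Pi_j$. W.h.p. the following hold.*

1. *$J(\hat\pi)\le J_j^*+2\delta$ and $|\hat v-J_j^*|\le\delta$.*
2. *$\{\pi\in\Pi_j:J(\pi)\le J_j^*+54\delta\}\subset\mathcal K\subset\{\pi:J(\pi)\le J_j^*+545\delta\}$.*
3. *The sum of $J(\pi_t)-J_j^*$ over its rounds is $O(Ln_jN_j/\delta)$.*

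### 3.2 Measuring the error on part of a plan

Smoothing only part of a plan changes its marginals. The next lemma repairs them using a reference plan $\hat\pi$. The repair is linear in the chosen part, so all measurements refer to one fixed function $F$.

**Lemma 3.2.** *Fix a grid $j$ and $\hat\pi\in\Pi$. There is a function $F$ with $\|F\|_\infty\le3\omega_j$ such that*
$$\langle F|\pi\rangle=J(\pi)-J(\pi Q_j)\quad\text{for every }\pi\in\Pi.$$
*Given $\pi\in\Pi$ and a measure $0\le\gamma\le\pi$, one can construct $\pi_+,\pi_-\in\Pi$, without knowing $c$, such that*
$$J(\pi_+)-J(\pi_-)=\tfrac13\langle F|\gamma\rangle,\qquad J(\pi_\pm)\le\max\{J(\pi Q_j),J(\hat\pi)\}+\omega_j .$$

### 3.3 Auditing a grid

We want to distinguish $\omega_j\le\varepsilon$ from an error of order $\delta\ge\varepsilon$ on some vertex of grid $k$. Inspecting one cell at a time takes about $n_kN_k/\delta^2$ rounds, which is as long as learning grid $k$. If instead we inspect a whole vertex at once, the permitted errors of size $\varepsilon$ can add up and hide an anomalous cell. We therefore pool $\delta/\varepsilon$ cells at a time, in the spirit of group testing (Dorfman, 1943).

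**Lemma 3.3.** *Fix $j$ and $\hat\pi$. Let $\varepsilon\le\delta$ belong to $\mathbb D$, let $N_k\le T$, and let $\mathcal A\subset\mathcal V_k$. There is a test, called the* audit *of $\mathcal A$, that lasts*
$$O\Big(L^5\,\frac{N_k}{\delta^2}\Big(1+n_k\frac{\varepsilon}{\delta}\Big)\Big)$$
*rounds and plays only plans $\pi_\pm$ from Lemma 3.2 with $\pi\in\mathcal A$. If $\omega_j\le\varepsilon$, it accepts w.h.p. If $|J(\pi)-J(\pi Q_j)|>26\delta$ for some $\pi\in\mathcal A$, it rejects w.h.p.*

Call grid $k$ *affordable at $\delta$* if
$$n_kN_k\le T\delta^2\quad\text{and}\quad N_k\le B\delta .$$
Auditing such a grid at a regret of $O(\delta)$ per round costs $\tilde O(B+T\varepsilon)$. This is the regret already allowed under the hypothesis being tested. The factor $\varepsilon/\delta$ in Lemma 3.3 is thus what makes adaptation free.

### 3.4 Algorithm

When the hypothesis is false, the audit may play expensive plans. We stop it by monitoring the observed costs, as in Pacchiano et al. (2020). A *guard at level $U$* watches a stretch of rounds and rejects as soon as the running sum of $C_t-U$ exceeds $\Lambda:=3\sqrt{TL}$.

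> **Algorithm 1.** *Input:* $M$ grids and a budget $B$.
>
> For each $\varepsilon\in\mathbb D$ in increasing order, and each grid $j$ affordable at $\varepsilon$, run the following *trial* $(j,\varepsilon)$.
>
> 1. For each *phase* $\delta=1,\frac12,\dots,\varepsilon$:
>    - Obtain $(\hat\pi,\hat v,\mathcal K)$ from Locate$(j,\delta)$.
>    - Under one guard at level $\hat v+547\delta$, audit $\{\pi\in\mathcal V_k:\pi Q_j\in\mathcal K\}$ for every grid $k$ affordable at $\delta$.
>    - If the guard or an audit rejects, move at once to the next trial.
> 2. Play the last $\hat\pi$ in all remaining rounds.
>
> If no trial remains, play $\mu\otimes\nu$. Stop after round $T$.

## 4 Oracle Regret Bounds

**Theorem 4.1.** *For any marginals, any $M$ grids, any $B\in[\sqrt T,T]$ and any measurable $c$ with $\|c\|_\infty\le1$, Algorithm 1 satisfies*
$$\mathcal R_T(c)\le CM^2L^6\Big(B+\min_j\Big\{T\omega_j+\sqrt{n_jN_jT}+\frac{N_jT}{B}\Big\}\Big),$$
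*where $C$ is a universal constant.*

*Proof.* See Appendix C. The main step shows that, in any trial that has not been rejected, the best vertex of the best grid remains under audit. ∎

For $B=T^{2/3}$ the last term disappears, and we recover the benchmark (3).

**Corollary 4.2.** *With $B=T^{2/3}$,*
$$\mathcal R_T(c)\le CM^2L^6\Big(T^{2/3}+\min_j\big\{T\omega_j+\sqrt{n_jN_jT}\big\}\Big).$$

*Proof.* Since $\mathcal R_T\le2T$, only grids with $n_jN_j\le T$ matter. As $\sqrt{N_j}\le n_j$, these satisfy $N_j^{3/2}\le T$. Hence $N_j/n_j\le\sqrt{N_j}\le T^{1/3}$, which rearranges to $N_jT^{1/3}\le\sqrt{n_jN_jT}$. ∎

No algorithm satisfies this inequality with a smaller power in place of $T^{2/3}$, even for $M=2$ (Appendix E.4).

## 5 Non-parametric Costs and Worst-case Regret

### 5.1 Hölder classes

Let $\mathcal X=[0,1]^{d_1}$ and $\mathcal Y=[0,1]^{d_2}$, and write $[\cdot]_s$ for the Hölder seminorm. Let $\mathcal H^s$ be the unit ball of the norm
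$$\|c\|_s:=\begin{cases}\|c\|_\infty+[c]_s,&0<s\le1,\\ \|c\|_\infty+\|\nabla c\|_\infty+[\nabla c]_{s-1},&1<s\le2.\end{cases}$$
From now on, constants may depend on $\mu$, $\nu$ and $s$.

**Assumption 5.1.** The measures $\mu$ and $\nu$ have Lipschitz densities that are bounded away from zero.

For an integer $r\ge1$, take the piecewise linear hat functions on $[0,1]$ with knots
$$t_i=3(i/r)^2-2(i/r)^3,\qquad 0\le i\le r.$$
The knots cluster near the endpoints to remove boundary bias. Tensor products of these functions define *grid $r$*, for which $N_r\asymp r^d$ and $n_rN_r\asymp r^D$.

**Lemma 5.2.** *Under Assumption 5.1, $\omega_r\le Cr^{-s}$ for all $s\in(0,2]$ and $c\in\mathcal H^s$. For $s\le1$ this holds for arbitrary marginals.*

We give Algorithm 1 the grids $r=1,2,4,\dots$ with $r\le T$, so that $M=O(L)$.

**Theorem 5.3.** *Under Assumption 5.1, Algorithm 1 with $B=T^{2/3}$ satisfies, simultaneously for all $s\in(0,2]$,*
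$$\sup_{c\in\mathcal H^s}\mathcal R_T(c)\le CL^8\,T^{\frac{s+D}{2s+D}} .$$
*Every algorithm, even one that knows $s$, has*
$$\sup_{c\in\mathcal H^s}\mathcal R_T(c)\ge C^{-1}T^{\frac{s+D}{2s+D}}.$$

*Proof.* The upper bound combines Theorem 4.1 with Lemma 5.2; see Appendix D.1. The lower bound is proved in Appendix E.2. ∎

For marginals on the line, the same algorithm thus attains the optimal rates $T^{7/8}$, $T^{4/5}$ and $T^{5/7}$ for $s=\frac12$, $1$ and $2$.

### 5.2 Finite-dimensional (parametric) problems

Call a cost *separable* if it has the form $f(x)+g(y)$. For such a cost every plan is optimal.

**Theorem 5.4.** *Suppose Assumption 5.1 holds.*

*(i) Let $V$ be a space of bounded measurable costs of dimension $p\ge1$, and let $\beta\in[1/2,2/3]$. One algorithm satisfies both*
$$\sup_{c\in V,\ \|c\|_\infty\le1}\mathcal R_T(c)\le Cp^3L^6T^\beta$$
*and, for all $s\in(0,2]$,*
$$\sup_{c\in\mathcal H^s}\mathcal R_T(c)\le Cp^3L^8T^{\theta_\beta(s)}.$$

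*(ii) Let $w$ be a non-separable $C^2$ cost with $\|w\|_\infty\le1$, and let $B\ge1$. Suppose an algorithm satisfies $\mathcal R_T(\alpha w)\le B$ for all $\alpha\in[0,1]$. Then, for all $s\in(0,2]$,*
$$\sup_{c\in\mathcal H^s}\mathcal R_T(c)\ge C^{-1}\,T\,B^{-s/(s+d)},$$
*where $C$ may also depend on $w$.*

*Proof.* Part (i) adds one preliminary trial to Algorithm 1; see Appendix D.2. Part (ii) is proved in Appendix E.3. ∎

Together with Theorem 5.3, this shows that (1) is optimal whenever $V$ contains a non-separable $C^2$ cost. Its two terms involve different dimensions: $D$ governs learning, while $d$ governs detection. In Hadiji's frontier these dimensions coincide, which is why adaptation has a polynomial price there.

**Corollary 5.5.** *Under Assumption 5.1, suppose an algorithm has worst-case regret $T^{(s+D)/(2s+D)+o(1)}$ on $\mathcal H^s$ for every $s\in(0,2]$. Then, for every $w$ as in Theorem 5.4(ii),*
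$$\sup_{\alpha\in[0,1]}\mathcal R_T(\alpha w)\ge T^{d/D-o(1)} .$$
*Conversely, such an algorithm can have regret $\tilde O(T^{d/D})$ on any prescribed finite-dimensional space.*

*Proof.* Part (ii) forces $B\ge T^{(s+d)/(2s+D)-o(1)}$ for each $s$, and we let $s\downarrow0$. For the converse, use (i) with $\beta=d/D\in(1/2,2/3]$. The first term of (1) dominates exactly when $\beta\ge(s+d)/(2s+D)$, and this ratio is at most $d/D$. ∎

In equal dimensions, a fully adaptive agent must therefore pay $T^{2/3-o(1)}$ on some multiple of the quadratic cost. This is so although all these multiples share one optimal plan, known in advance.

## 6 Conclusion

Fixed marginals make detecting an error in a model polynomially cheaper than correcting it. The saving is large enough to remove the price of adaptation over all Hölder orders up to two, and (1) gives the price that remains against parametric models.

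Some upper limit on the smoothness range is necessary. With $p$ features and uniform approximation error $\rho$, regret $\tilde O(p\sqrt T+\rho\sqrt p\,T)$ is achievable (Lattimore et al., 2020, Section 5). For known $s$, piecewise polynomials then give the exponent $\frac12+\frac{d}{2s+d}$. This falls below $d/D$ for large $s$, so by Corollary 5.5 no algorithm is rate-optimal for all $s\in(0,\infty)$.

We do not determine how far beyond $s=2$ free adaptation extends. Our algorithm also enumerates vertices, so it is not computationally efficient, and we have not optimised its logarithmic factors.

## A Organisation of Appendices

Appendices B, C and D prove the upper bounds of Sections 3, 4 and 5, respectively. Appendix E proves the lower bounds. The constant $C$ may change from line to line.

We use the following form of the theorem of Kiefer and Wolfowitz (1960); see Lattimore et al. (2020, Theorem 4.4).

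**Fact A.1.** *Every finite non-empty set $\mathcal A\subset\mathbb R^N$ carries a distribution $\lambda$, supported on $O(N\log 2N)$ points, such that $\Sigma:=\mathbb E_\lambda PP^\top$ is invertible on the span of $\mathcal A$ and $P^\top\Sigma^{-1}P\le2N$ for all $P\in\mathcal A$.*

By Cauchy–Schwarz, every linear form $f$ then satisfies $\max_{\mathcal A}f^2\le2N\,\mathbb E_\lambda f^2$.

## B Complements to Algorithmic Design

### B.1 Proof of Lemma 3.1

Write $\Delta:=J-J_j^*$. All vertices are initially active, and we run stages $h=1,\frac12,\dots,\delta$.

In stage $h$, apply Fact A.1 to the active vertices. Play each vertex $P$ exactly $\lceil m\lambda(P)\rceil$ times, where $m=CLn_jN_j/h^2$. For each active $P$, the least-squares estimate of $J(P)$ from this stage has sub-Gaussian error with variance proxy at most $2N_j/m$. Since $\log|\mathcal V_j|=O(n_jL)$, w.h.p. every estimate in every stage $h$ is accurate to within $h$. Eliminate the vertices whose estimate exceeds the smallest one by more than $3h$.

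On this event:

- an optimal vertex is never eliminated;
- a vertex eliminated in stage $h$ has $\Delta>h$;
- a vertex surviving stage $h$ has $\Delta\le5h$.

Every vertex active in stage $h$ therefore has $\Delta\le10h$. This also holds for $h=1$, since $\Delta\le2$. Stage $h$ lasts $O(Ln_jN_j/h^2)$ rounds, so summing over $h$ gives the duration and item 3.

Let $\hat\pi$ minimise the estimates of the last stage, and let $\hat v$ be its estimate. This gives item 1.

Set $g(P):=h$ if $P$ was eliminated in stage $h$, and $g(P):=0$ if it was never eliminated. Then $g\le\Delta\le10g+5\delta$ on $\mathcal V_j$. Let $\mathcal K$ consist of the convex combinations of vertices whose average value of $g$ is at most $54\delta$. Since $\Delta$ is affine, item 2 follows. ∎

### B.2 Proof of Lemma 3.2

Drop the index $j$. Let $u$ be the density, with respect to $\mu$, of the first marginal of the signed measure $(c-Sc)\hat\pi$. Let $u'$ be the density, with respect to $\nu$, of the second marginal of $(c-S'c)\hat\pi$. Choose versions bounded by $\|c-Sc\|_\infty$ and $\|c-S'c\|_\infty$, respectively. Define
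$$F(x,y):=(c-Qc)(x,y)-\big(u(x)-\mu(u)\big)-\big(u'(y)-\nu(u')\big).$$
Then $\|F\|_\infty\le3\omega$. The last two terms integrate to zero against every plan, which proves the first identity.

Let $\gamma$ have mass $m$ and marginals $f\mu$ and $f'\nu$. Since $\gamma\le\pi$, we may take $f$ and $f'$ with values in $[0,1]$. Put
$$\sigma:=(f(x)-m)\hat\pi,\qquad\sigma':=(f'(y)-m)\hat\pi,$$
$$\rho:=(\gamma-\gamma Q)-(\sigma-\sigma S)-(\sigma'-\sigma'S').$$

The first marginal of $\gamma-\gamma Q$ is $f\mu-(f\mu)S$. The same is true of $\sigma-\sigma S$, because $\mu S=\mu$. The first marginal of $\sigma'-\sigma'S'$ is zero. Thus $\rho$ has zero first marginal and, by symmetry, zero second marginal.

Since $|\sigma|,|\sigma'|\le\hat\pi$, we have $|\rho|\le6\pi_0$, where
$$\pi_0:=\tfrac16\big(\pi+\pi Q+2\hat\pi+\hat\pi S+\hat\pi S'\big)\in\Pi .$$
Therefore $\pi_\pm:=\pi_0\pm\rho/6$ are plans, and they do not depend on $c$.

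Next,
$$\langle c|\sigma-\sigma S\rangle=\int(f-m)u\,d\mu=\langle u-\mu(u)|\gamma\rangle,$$
and likewise for $\sigma'$. Hence $\langle c|\rho\rangle=\langle F|\gamma\rangle$, which gives the formula for $J(\pi_+)-J(\pi_-)$.

Finally, $J(\pi_0)\le\frac13J(\pi Q)+\frac23J(\hat\pi)+\frac\omega3$ and $|J(\pi_\pm)-J(\pi_0)|\le\frac\omega2$. These give the last inequality. ∎

### B.3 A detection lemma

The following argument is Levin's work investment strategy; see Goldreich (2017, Chapter 8).

**Lemma B.1.** *Suppose the agent can draw i.i.d. experiments, each with a known threshold $\tau\ge0$ and an unknown value $Z\in[-12,12]$. Suppose each value can be observed repeatedly, with conditionally sub-Gaussian noise of variance proxy at most $18$. Let $\kappa\in(0,1]$ satisfy $\log(1/\kappa)=O(L)$.*

*Then there is a test using $O(L^4/\kappa^2)$ observations that accepts w.h.p. if $|Z|\le\tau$ almost surely, and rejects w.h.p. if $\mathbb E(|Z|-\tau)_+^2\ge\kappa^2$.*

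*Proof.* Let $H:=\{\kappa/2,\kappa,2\kappa,\dots\}\cap(0,12]$, so that $|H|=O(L)$. For each $h\in H$, draw $\lceil CL^2h^2/\kappa^2\rceil$ experiments and observe each of them $\lceil CL/h^2\rceil$ times. Reject if some empirical mean has absolute value at least $\tau+h/2$. This uses $O(L^4/\kappa^2)$ observations.

By a union bound, with probability at least $1-T^{-2}/2$ every empirical mean has error less than its $h/2$. This proves the first claim.

For the second, put $W:=(|Z|-\tau)_+$. Since
$$W^2\le\frac{\kappa^2}4+\sum_{h\in H}4h^2\mathbf 1\{W\ge h\},$$
some $h\in H$ satisfies $\mathbb P(W\ge h)\ge3\kappa^2/(16|H|h^2)$. With probability at least $1-T^{-2}/2$, an experiment with $W\ge h$ is drawn at that level. If the means are accurate, it causes rejection. ∎

### B.4 Proof of Lemma 3.3

If $\mathcal A$ is empty, accept. Otherwise write $N=N_k$, $n=n_k$ and $F_e:=\langle F|\eta_e\rangle$, where $e$ ranges over the cells of grid $k$. Note that $|F_e|\le3\omega_j\le12$.

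*Groups.* For $P\in\mathcal A$, obtain $\tilde P$ by setting to zero the entries smaller than $\delta/(12N)$. The remaining entries fall into $O(L)$ dyadic classes, within each of which any two entries differ by a factor of at most $2$. Split each class into groups of at most $\delta/\varepsilon$ cells. Since $P$ has fewer than $n$ non-zero entries, we can arrange that every $P$ has exactly
$$G=O(L+n\varepsilon/\delta)$$
groups, some of which may be empty.

*Design.* For a distribution $\lambda$ on $\mathcal A$, put $q_e:=\mathbb E_\lambda\tilde P_e^2$. Choose $\lambda$ to maximise $\sum_e\log q_e$, where the sum is over the cells used by some $\tilde P$. This is a diagonal version of the Kiefer–Wolfowitz design. Differentiating towards a point mass gives
$$\sum_e\tilde P_e^2/q_e\le N\quad\text{for every }P\in\mathcal A.\tag{4}$$

*Experiments.* Draw $P\sim\lambda$ and a uniformly random group $\Gamma$ of $P$. Keep each cell of $\Gamma$ independently with probability $\frac12$. Set
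$$\gamma:=\sum_{e\text{ kept}}P_e\eta_e,\qquad Z:=\langle F|\gamma\rangle,\qquad\tau:=3\varepsilon\sum_{e\in\Gamma}P_e .$$
The measure $\gamma$ is dominated by the plan $P$. By Lemma 3.2, we can observe $Z$ by playing $\pi_+$ and $\pi_-$ and tripling the difference of the feedbacks. The noise has variance proxy $18$.

Run the test of Lemma B.1 with $\kappa^2:=\delta^2/(16GN)$. This has the stated duration. If $\omega_j\le\varepsilon$, then $|Z|\le\tau$ always, so the test accepts w.h.p.

*Power.* Suppose that $|\sum_eP_eF_e|>26\delta$ for some $P\in\mathcal A$. Call a cell *large* if $|F_e|\ge24\delta$. The truncated entries contribute at most $\delta$ to this sum, and the cells that are not large contribute at most $24\delta$. By Cauchy–Schwarz and (4),
$$\delta^2\le\Big(\sum_{e\text{ large}}\tilde P_e|F_e|\Big)^2\le N\sum_{e\text{ large}}q_eF_e^2.\tag{5}$$

Now condition on a draw $(P,\Gamma)$ such that $\Gamma$ contains a large cell $e_0$, and put $z:=(\sum_{e\in\Gamma}P_e^2F_e^2)^{1/2}$. The conditional variance of $Z$ is $z^2/4$. By the construction of the groups,
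$$\tau\le3\varepsilon\cdot\frac\delta\varepsilon\cdot2P_{e_0}=6\delta P_{e_0}\le\frac z4 .$$
The triangle inequality shows that $(|Z|-\tau)_+$ has conditional $L^2$ norm at least $z/2-z/4=z/4$. Averaging over $(P,\Gamma)$ and using (5), we obtain
$$\mathbb E(|Z|-\tau)_+^2\ge\frac1{16G}\sum_{e\text{ large}}q_eF_e^2\ge\kappa^2 .$$
The test therefore rejects w.h.p. ∎

## C Regret Bounds

We prove Theorem 4.1. Fix a grid $k$ and let
$$x:=\max\big\{B/T,\ \omega_k,\ \sqrt{n_kN_k/T},\ N_k/B\big\}.$$
It suffices to show that $\mathcal R_T=O(M^2L^6Tx)$, which is trivial if $x>1$.

Otherwise, let $\varepsilon^*\le2x$ be the smallest element of $\mathbb D$ that is at least $x$. Grid $k$ is affordable at every $\delta\ge\varepsilon^*$. By (2), its best vertex $\pi^\circ$ satisfies $J(\pi^\circ)\le J^*+\varepsilon^*$.

**The good event.** At most $T$ calls that play a round begin before the horizon. If one is interrupted, complete it fictitiously with zero noise. We work on the event that all these calls satisfy their guarantees and that $|\sum_{t\in I}\xi_t|\le\Lambda$ for every interval $I\subset[1,T]$. Its complement has probability at most $2/T$ and contributes at most $4$ to the regret.

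On this event, a guard at level $U$ does not reject if every plan it watches has $J\le U$. Moreover, any guarded stretch of $m$ rounds satisfies
$$\sum_t\big(J(\pi_t)-J^*\big)\le m(U-J^*)_++2\Lambda+2.\tag{6}$$
Indeed, the guard had not rejected before the last round, and that round contributes at most $2$.

**Only trials with $\varepsilon\le\varepsilon^*$ are run.** In trial $(k,\varepsilon^*)$, every audit accepts because $\omega_k\le\varepsilon^*$. By Lemmas 3.1 and 3.2, every plan played in these audits satisfies
$$J\le J_k^*+545\delta+\varepsilon^*\le\hat v+547\delta .$$
So the guard does not reject either, and the algorithm never moves past this trial.

**A surviving trial has small bias.** Consider any trial $(j,\varepsilon)$ that is run. We claim that whenever it reaches a phase $\delta\ge\varepsilon^*$,
$$J(\pi^\circ Q_j)\le J^*+54\delta.\tag{7}$$
This is trivial for $\delta=1$. Suppose it holds in phase $\delta$. Since $J^*\le J_j^*$, Lemma 3.1 gives $\pi^\circ Q_j\in\mathcal K$, so $\pi^\circ$ belongs to an audited set. If the phase ends without rejection, Lemma 3.3 gives
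$$J(\pi^\circ Q_j)\le J(\pi^\circ)+26\delta\le J^*+27\delta .$$
This is (7) for $\delta/2$, and the claim follows by induction. Consequently, in every phase $\delta$ that is reached,
$$J_j^*\le J^*+54\max(\delta,\varepsilon^*).\tag{8}$$

**The regret of a phase.** We charge $56\varepsilon^*$ to every round and bound the remainder.

By Lemma 3.1 and (8), the remainder during Locate is $O(Ln_jN_j/\delta)$. This is $O(LT\varepsilon)$, because $n_jN_j\le T\varepsilon^2$ and $\varepsilon\le\delta$.

By Lemma 3.3 and affordability, the total length $m$ of the audits in the phase satisfies
$$m\delta=O\big(ML^5(B+T\varepsilon)\big)=O(ML^5T\varepsilon).$$
By (8), their guard has level at most $J^*+602\delta+54\varepsilon^*$. Since $\sqrt T\le B\le T\varepsilon$, inequality (6) bounds their remainder by $O(ML^5T\varepsilon)$.

**Summation.** For each $\varepsilon\le\varepsilon^*$ there are at most $M$ trials, each with $O(L)$ phases. The values of $\varepsilon$ are dyadic, so the remainders sum to $O(M^2L^6T\varepsilon^*)$. In step 2 of the algorithm,
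$$J(\hat\pi)\le J_j^*+2\varepsilon\le J^*+56\varepsilon^*,$$
so these rounds leave no remainder. The charges total $56T\varepsilon^*$, which completes the proof. ∎

## D Non-parametric Costs and Worst-case Regret

### D.1 Hölder costs

*Proof of Lemma 5.2.* We have $S_rc(x,y)=\mathbb E\,c(X',y)$, where $X'\sim\sum_i\phi_i(x)\mu_i$. The knot spacings are $O(1/r)$, so $|X'-x|\le C/r$ for any $\mu$. This settles the case $s\le1$.

For $s>1$, set $t_{-1}:=t_0$ and $t_{r+1}:=t_r$. Then $|t_{i-1}-2t_i+t_{i+1}|\le6/r^2$ for all $0\le i\le r$, including the endpoints. The $i$-th hat function, normalised to a probability density, has mean $(t_{i-1}+t_i+t_{i+1})/3$. This is within $2/r^2$ of $t_i$. The same holds coordinatewise for tensor products.

By Assumption 5.1, the density of $\mu_i$ with respect to the normalised hat is $1+O(1/r)$, on a set of diameter $O(1/r)$. Hence the mean of $\mu_i$ is also within $O(r^{-2})$ of its knot. Hat functions reproduce affine functions, so $|\mathbb EX'-x|\le Cr^{-2}$. A first-order Taylor expansion now gives
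$$|S_rc-c|\le Cr^{-2}+Cr^{-s}.$$
The operator $S_r'$ is treated in the same way. ∎

*Proof of the upper bound in Theorem 5.3.* More generally, let $B=T^\beta$ with $\beta\in[1/2,2/3]$. Let $r$ be the largest power of two not exceeding $\min\{T^{1/(2s+D)},B^{1/(s+d)}\}$. Both $\sqrt{r^DT}$ and $r^dT/B$ are then at most $Tr^{-s}=O(T^{\theta_\beta(s)})$.

Since $D\ge3$ and $s\le2$, we also have $\theta_\beta(s)\ge5/7>\beta$. Theorem 4.1 and Lemma 5.2 give
$$\sup_{c\in\mathcal H^s}\mathcal R_T(c)\le CL^8T^{\theta_\beta(s)}.\tag{9}$$
Finally, $(s+d)/(2s+D)\le d/D\le2/3$, so $\theta_{2/3}(s)=(s+D)/(2s+D)$. ∎

### D.2 Proof of Theorem 5.4(i)

We may assume $p\le T$. Let $B=T^\beta$ and $\varepsilon_0:=\min\mathbb D\le2B/T$. Let $\Phi(\pi)\in\mathbb R^p$ list the integrals against $\pi$ of a basis of $V$.

The unit ball of $V$ is compact, so some finite set of plans contains an $\varepsilon_0$-optimal plan for each of its elements. Initialise $\mathcal A$ as the union of this set and all the $\mathcal V_k$, and set $U:=1$.

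**The preliminary trial.** For $\delta=1,\frac12,\dots,\varepsilon_0$, run the following phase under a guard at level $U$.

1. Choose a barycentric spanner (Awerbuch and Kleinberg, 2008). That is, choose at most $p$ plans $\sigma_i\in\mathcal A$ whose features form a basis of maximal determinant for the span of $\Phi(\mathcal A)$. By Cramer's rule, there are linear forms $\ell_i$ with $\Phi(\pi)=\sum_i\ell_i(\pi)\Phi(\sigma_i)$ and $|\ell_i(\pi)|\le1$ on $\mathcal A$. Put $\tilde J:=\sum_iJ(\sigma_i)\ell_i$. Estimate each $J(\sigma_i)$ to within $\delta/p$. This gives an estimate $\hat J$ with $|\hat J-\tilde J|\le\delta$ on $\mathcal A$.

2. For each grid $k$ affordable at $\delta$ with $\mathcal A\cap\mathcal V_k\ne\emptyset$, let $\lambda$ be the design of Fact A.1 on that set. Run the test of Lemma B.1 with $\pi\sim\lambda$ and
$$Z=\frac{J(\pi)-\tilde J(\pi)}{p+1},\qquad\tau=0,\qquad\kappa=\frac{\delta}{(p+1)\sqrt{2N_k}} .$$
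One observation consists of playing $\pi$ and each $\sigma_i$ once. Since $J-\tilde J$ is linear in the matrix $P$, acceptance certifies that $|J-\tilde J|\le\delta$ on $\mathcal A\cap\mathcal V_k$.

3. Let $\hat\pi$ minimise $\hat J$ on $\mathcal A$. Estimate $J(\hat\pi)$ to within $\delta$ by a number $\hat v$. Reject if $|\hat v-\hat J(\hat\pi)|>2\delta$.

4. Replace $\mathcal A$ by $\{\pi\in\mathcal A:\hat J(\pi)\le\hat v+4\delta\}$, which contains $\hat\pi$. Replace $U$ by $\min(U,\hat v+5\delta)$.

After the last phase, play $\hat\pi$ under a guard at level $U$. After any rejection, run Algorithm 1 for the remaining rounds.

Since $N_k\le B\delta$ and $1/\delta\le B$, phase $\delta$ lasts $O(Mp^3L^4B/\delta)$ rounds. As in Appendix C, we work on the event that all estimates, tests and noise bounds are correct.

**No rejection when $c\in V$.** In this case $J=\tilde J$ on $\mathcal A$, so steps 2 and 3 accept. Step 4 maintains $J\le U$ on $\mathcal A$. All plans played belong to $\mathcal A$, so no guard rejects.

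**The regret of the trial.** We treat both claims together. For $c\in V$, set $\varepsilon^*:=\varepsilon_0$ and let $\pi^\circ$ be an $\varepsilon_0$-optimal plan in the initial set. For $c\in\mathcal H^s$, take $\varepsilon^*$ and $\pi^\circ$ as in Appendix C, for the grid chosen in Appendix D.1. If $x>1$ there, the claim is trivial.

Suppose that $\pi^\circ\in\mathcal A$ and that a phase $\delta\ge\varepsilon^*$ ends without rejection. In both cases $|\hat J(\pi^\circ)-J(\pi^\circ)|\le2\delta$. Since $\hat v\ge J^*-\delta$, it follows that
$$\hat J(\pi^\circ)\le J^*+3\delta\le\hat v+4\delta,\qquad\hat v\le\hat J(\pi^\circ)+2\delta\le J^*+5\delta .$$
Thus $\pi^\circ$ stays in $\mathcal A$, and the new level satisfies $U\le J^*+10\delta$.

The level never increases. By induction, $U\le J^*+20\max(\delta,\varepsilon^*)$ in every phase $\delta$, and $U\le J^*+10\varepsilon^*$ in the final stretch. By (6), the trial has regret
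$$O(Mp^3L^5B+T\varepsilon^*)=O(p^3L^6B+T\varepsilon^*).$$
For $c\in V$, this is the whole regret, and $T\varepsilon^*\le2B$. For $c\in\mathcal H^s$, we have $T\varepsilon^*=O(T^{\theta_\beta(s)})$, and we add (9). ∎

## E Lower Bounds

The argument in E.2 is a multi-task construction in the spirit of Cohen et al. (2017). The change of measure in E.3 follows the scheme of Locatelli and Carpentier (2018) and Hadiji (2019), with their single well replaced by many wells of random sign.

### E.1 A random cost

By symmetry, assume $d_1\ge d_2$. Fix cubes $X_0\subset\mathcal X$ and $Y_0\subset\mathcal Y$. For an integer $r\ge2$, split them into $a=r^{d_1}$ and $b=r^{d_2}$ congruent cubes, which we call rows and columns. Thus $ab=r^d$ and $a^2b=r^D$.

For each product cell $e$, let $\chi_e$ be a rescaled copy of a fixed smooth bump. It takes values in $[0,1]$, is supported in the interior of $e$, and equals $1$ on the concentric cell of half the side length. The first marginal constraint gives
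$$\langle\chi_e|\pi\rangle\le C/a\quad\text{for all }\pi\in\Pi.\tag{10}$$

Let the $\varsigma_e$ be independent, equal to $+1$ and $-1$ with probability $1/(2b)$ each, and zero otherwise. Put
$$f_\varsigma:=\delta\sum_e\varsigma_e\chi_e,\qquad\delta:=\kappa_1r^{-s}.$$
The supports are disjoint, so $\|f_\varsigma\|_s\le1/2$ for a small enough constant $\kappa_1\le1/2$.

**Lemma E.1.** *There is a constant $\kappa_0\in(0,1]$ such that $\mathbb E\,\mathrm{Kant}(f_\varsigma)\le-\kappa_0\delta$ for all sufficiently large $r$.*

*Proof.* Call $e$ *good* if three conditions hold:

- $\varsigma_e=-1$;
- its row has no other non-zero entry;
- its column has at most $2a/b$ other non-zero entries.

These events are independent. Their probabilities are $1/(2b)$, at least $\exp(-1)$, and at least $1/2$ by Markov's inequality. The expected number of good cells is therefore at least $a/11$.

On the central part of each good cell, put mass $\kappa_2/a$, distributed proportionally to $\mu\otimes\nu$. Call the resulting measure $\gamma$. Each row receives mass at most $\kappa_2/a$, and each column at most $3\kappa_2/b$. For a small enough constant $\kappa_2\le1/2$, the marginals of $\gamma$ are dominated by $\mu$ and $\nu$, and its total mass is at most $1/2$.

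Complete $\gamma$ to a plan by adding the normalised product of the remaining marginals. This added measure is at most $2\mu\otimes\nu$. Since $\mathbb E|f_\varsigma|\le\delta/b$ pointwise,
$$\mathbb E\,\mathrm{Kant}(f_\varsigma)\le-\kappa_2\delta/11+2\delta/b .$$
The second term is negligible for large $r$. ∎

### E.2 The lower bound in Theorem 5.3

Let the cost be $f_\varsigma$. Put $W_e:=\sum_t\langle\chi_e|\pi_t\rangle$ and $m_e:=\mathbb E[W_e\mid\varsigma_e=0]$. By (10), $0\le W_e\le CT/a$. Since $\sum_eW_e\le T$ and $\mathbb P(\varsigma_e=0)\ge1/2$, we have $\sum_em_e\le2T$.

Consider the joint law of the trajectory and the signs other than $\varsigma_e$. By the chain rule and (10), the Kullback–Leibler divergence of this law given $\varsigma_e=0$ from this law given $\varsigma_e=-1$ is
$$\frac{\delta^2}2\,\mathbb E\Big[\sum_t\langle\chi_e|\pi_t\rangle^2\,\Big|\,\varsigma_e=0\Big]\le\frac{C\delta^2m_e}{a}.$$
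Pinsker's inequality gives
$$\mathbb E[W_e\mid\varsigma_e=-1]\le m_e+\frac{CT\delta}{a}\sqrt{m_e/a}.$$
By Cauchy–Schwarz, $\sum_e\sqrt{m_e/a}\le\sqrt{2bT}$. Hence
$$\mathbb E\sum_tJ(\pi_t)\ge-\frac\delta{2b}\sum_e\mathbb E[W_e\mid\varsigma_e=-1]\ge-\delta T\Big(\frac1b+C\delta\sqrt{T/r^D}\Big).$$

Take $r=\lceil C'T^{1/(2s+D)}\rceil$, with $C'$ large enough that Lemma E.1 applies and the bracket is at most $\kappa_0/2$. The regret averaged over $\varsigma$ is then at least $\kappa_0\delta T/2$, which has order $T^{(s+D)/(2s+D)}$. ∎

### E.3 Proof of Theorem 5.4(ii)

Scaling $w$ down if necessary, assume $\|w\|_s\le1$. For a continuous cost on compact spaces, the Kantorovich dual has the same value as the primal and is attained by continuous potentials (Santambrogio, 2015, Chapter 1). So there are continuous $\varphi,\psi$ such that $g(x,y):=w(x,y)-\varphi(x)-\psi(y)$ is non-negative and
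$$\langle w|\pi\rangle-\mathrm{Kant}(w)=\langle g|\pi\rangle\quad\text{for all }\pi\in\Pi .$$
Since $w$ is not separable, $g$ is not identically zero. Choose $X_0$ and $Y_0$ so that $g$ is bounded below by a positive constant on $X_0\times Y_0$.

Set $\alpha:=\kappa_0\delta/4$ and $c_\varsigma:=\alpha w+f_\varsigma\in\mathcal H^s$. Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of $\varsigma$ and the trajectory when the cost is $\alpha w$ and $c_\varsigma$, respectively. The hypothesis $\mathcal R_T(\alpha w)\le B$ implies
$$\mathbb E_0\sum_t\pi_t(X_0\times Y_0)\le CB/\delta .$$

Under $\mathbb P_0$, the signs are independent of each other and of the trajectory. They are centred and have variance $1/b$. With (10), this gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac12\sum_t\mathbb E_0\langle f_\varsigma|\pi_t\rangle^2=\frac{\delta^2}{2b}\sum_{t,e}\mathbb E_0\langle\chi_e|\pi_t\rangle^2\le\frac{C\delta B}{r^d}.$$

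The variable $A:=\frac1T\sum_t\langle f_\varsigma|\pi_t\rangle$ satisfies $|A|\le\delta$ and $\mathbb E_0A=0$. By Pinsker's inequality and Lemma E.1,
$$\frac1T\,\mathbb E_\varsigma\mathcal R_T(c_\varsigma)\ge\mathbb E_1A-\mathbb E\,\mathrm{Kant}(f_\varsigma)-2\alpha\ge\delta\Big(\frac{\kappa_0}2-C\sqrt{\delta B/r^d}\Big).\tag{11}$$
Taking $r=\lceil C'B^{1/(s+d)}\rceil$ with $C'$ large makes the right-hand side at least $\kappa_0\delta/4$. This has order $B^{-s/(s+d)}$. ∎

### E.4 Sharpness of Corollary 4.2

Suppose some algorithm satisfied Corollary 4.2 with $T^\beta$ in place of $T^{2/3}$, where $1/2\le\beta<2/3$. Choose $\beta'\in(\beta,2/3)$ and $r=\lceil T^{\beta'/2}\rceil$.

Take uniform marginals on $[0,1]$ and two indicator grids, with $2$ and $2r$ equal intervals in each variable. Repeat E.1 and E.3 with
$$X_0=Y_0=[0,\tfrac12),\qquad w=g=\mathbf 1_{X_0\times Y_0},\qquad\chi_e=\mathbf 1_e,\qquad\delta=\tfrac12 .$$
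Here $\mathrm{Kant}(w)=0$, and the derivation of (11) is unchanged.

The first grid represents $\alpha w$ exactly, so $\mathcal R_T(\alpha w)=\tilde O(T^\beta)=o(r^2)$. By (11), some $c_\varsigma$ then has regret $\Omega(T)$. However, the second grid represents every $c_\varsigma$ exactly, so the supposed inequality bounds that regret by $\tilde O(T^\beta+T^{1/2+3\beta'/4})=o(T)$. This is a contradiction. ∎
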